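# Exact Likelihood Estimation for Directed Stochastic Block Models via Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge directions can reveal communities that edge densities do not. For the two-community directed stochastic block model, Zhang, Dong and Cucuringu wrote the maximum likelihood estimator (MLE) as a Hermitian quadratic program, stated that it is NP-hard, and analysed a spectral relaxation. We ask for which parameters a relaxation is needed, and what the unrelaxed estimator achieves. We prove a dichotomy: the MLE is a single minimum cut when $2\sqrt{\eta(1-\eta)}\le p/q\le1$, and it is NP-hard for all other parameters. In the tractable range, we show that this cut is optimal vertex by vertex, even when the observed pairs form an arbitrary graph. With uniformly random labels and large degrees, it misclassifies a vertex with $1+o(1)$ times the error probability of an oracle that knows every other label. This needs no expansion or connectivity, and the degrees may differ exponentially. For $p=q$, we also compute the joint MLE of labels and parameters exactly, and prove an exponential error bound for it.

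## 1 Introduction

Clustering methods are often designed by writing down the likelihood of a block model and then relaxing it. For undirected graphs the relaxation is hard to avoid, because the likelihood encodes problems such as minimum bisection and maximum cut.

Zhang, Dong and Cucuringu [1] applied this approach to the directed stochastic block model (DSBM) of [2]. The model has a source community and a sink community. Edges appear with probability $p$ within communities and $q$ between them, and a crossing edge points towards the source with probability $\eta$. They express the MLE as a Hermitian quadratic form, state without proof that maximizing it is NP-hard, and replace the maximizer by a leading eigenvector. For equal communities, $p=q$ and fixed $\eta$, they bound the misclustered fraction of the $N$ vertices by $O(\log N/(Np))$. Their iterative procedure for unknown parameters has no guarantee.

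Directions, however, enter the likelihood only through the net flow between the communities, which is a linear function of the labels. This suggests a question: *when does the DSBM likelihood need to be relaxed, and how good is its exact maximizer when it does not?* Our contributions are as follows.

*A complexity dichotomy (Section 3).* The MLE is one minimum cut when $2\sqrt{\eta(1-\eta)}\le p/q\le1$. This window contains the whole case $p=q$, in which only directions are informative. At every parameter triple outside the window, the problem is NP-hard (Theorem 1).

*Oracle accuracy on every graph (Section 4).* We let the observed pairs form an arbitrary graph, and bound the error probability at each vertex by a sum over percolation clusters. This gives an explicit bound for fixed labels (Theorem 2). For random labels it matches the oracle, including the leading constant (Theorem 3). Neither bound depends on $N$.

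*An exact self-adaptive algorithm (Section 5).* For $p=q$ with unknown parameters, linearly many minimum cuts find the global maximum of the joint likelihood. The output retains the exponent of Theorem 2 (Theorem 4).

**Related work.** The reduction of attractive binary energies to minimum cuts is classical [3, 4], and the tractable half of Theorem 1 consists in recognizing the DSBM likelihood as such an energy. The closest complexity result is the dichotomy of Deligkas et al. [5] for digraph partitions scored by $2\times2$ matrices. Their hard instances may weight arcs and leave pairs unscored, whereas the DSBM scores every pair with prescribed values. One special case of our hardness result is 2-cluster editing [6]. Our reduction uses pseudorandom padding, an idea from Ailon and Alon [7], and Section 5 uses the parametric search of Eisner and Severance [8].

Optimal error rates are known for undirected and edge-labelled block models [9, 10, 11], including a model with vertex-dependent exponents [12]. Exact recovery in directed block models is studied in [13]. These works do not treat an arbitrary graph of observed pairs. On general graphs, guarantees for related models depend on cut counts [14], on expansion or tree decompositions [15, 16], or on effective resistances and spectral gaps [17, 18]. Percolation has been used to prove impossibility results [19]; here it bounds the error of an estimator from above. We know of no earlier result that attains the oracle error at individual vertices under degree conditions alone.

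## 2 Preliminaries

Let $\Gamma$ be a known simple undirected graph on a set $\mathcal V$ of $N$ vertices. We call it the *host graph*, and we call its edges *pairs*. Write $d_v$ for the degree of $v$ in $\Gamma$, $d_{\min}$ for the minimum degree, $\Gamma(X,Y)$ for the pairs between disjoint sets $X,Y$, and $\partial X=\Gamma(X,\mathcal V\setminus X)$. The observation is a set $\mathcal E$ of directed edges, or *arcs*, with at most one on each pair.

### 2.1 Directed stochastic block model on a host graph

A labelling $\sigma\in\{1,2\}^{\mathcal V}$ defines a source community $\mathcal C_1$ and a sink community $\mathcal C_2$. Each pair $uw$ independently carries the arc $u\rightsquigarrow w$, the arc $w\rightsquigarrow u$, or no arc, with respective probabilities

$$
\begin{aligned}
P_0&=(p/2,\ p/2,\ 1-p)&&\text{if }\sigma_u=\sigma_w,\\
P_+&=((1-\eta)q,\ \eta q,\ 1-q)&&\text{if }u\in\mathcal C_1,\ w\in\mathcal C_2,\\
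P_-&=(\eta q,\ (1-\eta)q,\ 1-q)&&\text{if }u\in\mathcal C_2,\ w\in\mathcal C_1.
\end{aligned}
$$

Here $\eta\in(0,1/2]$, and either $p,q\in(0,1)$ or $p=q=1$. The complete host graph gives the model of [1]. The choice $p=q=1$ gives a noisy orientation of an arbitrary graph, which may have hubs, triangles and bottlenecks.

We measure the information in one pair by

$$
\rho=\sum_y\sqrt{P_0(y)P_\pm(y)}=\beta\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad I=-\log\rho,
$$

where $\beta=(\sqrt\eta+\sqrt{1-\eta})/\sqrt2$ lies in $[2^{-1/2},1]$.

## 3 Methodology: MLE as a minimum cut

### 3.1 The dichotomy

For $S\subseteq\mathcal V$, let $F(S)$ be the log-likelihood of the labelling with source community $S$, normalized so that $F(\emptyset)=0$. An MLE is a maximizer of $F$. As in [1], the size of $S$ is unconstrained. Put

$$
w_i=\log\frac{1-\eta}{\eta},\qquad g_1=\log\frac{p^2}{4\eta(1-\eta)q^2},\qquad g_0=2\log\frac{1-p}{1-q},
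$$

with $g_0=0$ when $p=q=1$. Let $g_e=g_1$ if the pair $e$ carries an arc, and $g_e=g_0$ otherwise. Let $b_u$ be the out-degree of $u$ minus its in-degree.

A pair in $\partial S$ contributes $w_i-g_1$, $-w_i-g_1$ or $-g_0$ to $2F(S)$, according as it carries an outgoing arc, an incoming arc or no arc. Hence

$$
2F(S)=w_i\,\mathrm{NF}(S)-\sum_{e\in\partial S}g_e,\qquad \mathrm{NF}(S)=\sum_{u\in S}b_u. \tag{1}
$$

The net flow $\mathrm{NF}(S)$ takes this form because arcs inside $S$ cancel. In the notation of [1], $g_1=w_r+w_c$ and $g_0=w_c$, and the Hermitian objective $\mathbf x^*\widetilde H\mathbf x$ equals $4F(S)$ plus a constant.

**Theorem 1 (Dichotomy).** *Fix rational $p,q\in(0,1)$ and $\eta\in(0,1/2]$, and consider the condition*

$$
2\sqrt{\eta(1-\eta)}\ \le\ p/q\ \le\ 1. \tag{W}
$$

*(a) If (W) holds, then on every host graph an MLE is found in polynomial time by one minimum $s$–$t$ cut in a network with $N+2$ nodes. If $p=q$, the network has at most $N+|\mathcal E|$ edges. This part also holds for $p=q=1$.*

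*(b) If (W) fails, then computing an MLE is NP-hard, even on complete host graphs.*

The proof is in Appendix A.

### 3.2 Interpretation of the window

Condition (W) says that $g_0,g_1\ge0$, or equivalently that $P_+P_-\le P_0^2$ for each of the three outcomes. All pairs then favour equal labels, and only the net degrees $b_u$ pull the communities apart. For $\eta=0.1$ the window is $0.6\le p/q\le1$. For $\eta=1/2$ it shrinks to the uninformative case $p=q$, so it has no counterpart in the symmetric undirected model.

The cluster-size term, with weight $w_c$, is described in [1] as usually minor. For $p>q$ it is the only source of hardness, since deleting it leaves a minimum cut.

## 4 The exact MLE: Error analysis

Throughout this section (W) holds, and $\hat\sigma$ is an MLE, with ties broken by any function of the data.

### 4.1 Proof strategy

A union bound over connected sets of misclassified vertices is too wasteful on a general host graph. We instead weight each set by the probability that it stays connected under percolation. The steps are as follows, with details in Appendix B.

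- **Cluster inequality.** If $v$ is misclassified, a reliability-weighted sum of square roots of likelihood ratios is at least one (Lemma 1). By (W), only sets inside the community of $v$ appear.
- **Averaging.** Taking expectations gives a percolation with parameter at most $4(1-\rho)$ (Lemma 2).
- **Removing the root.** We factor out $\rho^{d_v}$, the contribution of $v$ alone (Lemma 3).
- **Summation.** We compare the remaining terms with the law of a percolation cluster, which has total mass one on every graph (Lemma 4).

### 4.2 Fixed labels

Let $d^\times$ be the smallest number of host neighbours that any vertex has in the opposite community.

**Theorem 2 (Fixed labels).** *For every host graph, every labelling and every vertex $v$,*

$$
\mathbb P(\hat\sigma_v\ne\sigma_v)\le\exp\left\{-\left(1-4\rho^{\,d^\times-1}\right)Id_v\right\}.
$$

For equal communities on the complete host graph, $d^\times=N/2$. When $p=q$, we also have $I\ge p(1-\beta)\ge p(1-2\eta)^2/8$. Writing $l(\sigma,\hat\sigma)$ for the number of misclassified vertices, we obtain the following.

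**Corollary 1.** *In the DSBM$(N/2,N/2,p,p,\eta)$ of [1], if $Np(1-2\eta)^2\to\infty$, then*

$$
\mathbb E\,l(\sigma,\hat\sigma)/N\le\exp\{-(1-o(1))NI\}.
$$

For fixed $\eta<1/2$, this tends to zero as soon as $Np\to\infty$. The spectral bound of [1] requires $Np\gg\log N$ for the same conclusion.

In Theorem 2, $d^\times$ cannot be replaced by $d_{\min}$. Appendix B.5 gives a counterexample.

### 4.3 Random labels

When the labels are independent and uniform, the minimum degree is enough. Let $\pi_v$ be the smallest error probability for guessing $\sigma_v$ from the data *and all other labels*. No estimator can misclassify $v$ with probability below $\pi_v$.

We assume $\rho\ge2^{-1/2}$. This is automatic if $p=q$, since then $\rho\ge\beta$. It is also automatic if $p\le q\le1/2$, since then $\rho\ge2^{-1/2}(p+\sqrt{1-p})$.

**Theorem 3 (Oracle accuracy).** *There are absolute constants $c,C>0$ with the following property. Let the labels be independent and uniform, let $\rho\ge2^{-1/2}$, and let $\Gamma$ be any host graph with $D:=Id_{\min}\ge4000$. Then every vertex $v$ satisfies*

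$$
\frac{c\,e^{-Id_v}}{\sqrt{Id_v}}\ \le\ \pi_v\ \le\ \mathbb P(\hat\sigma_v\ne\sigma_v)\ \le\ \exp\left\{-\left(1-4e^{-3D/4}\right)Id_v\right\}. \tag{2}
$$

*If moreover $Id_v\le e^{D/3}$, then*

$$
\mathbb P(\hat\sigma_v\ne\sigma_v)\le\left(1+Ce^{-D/4}\right)\pi_v. \tag{3}
$$

As $D\to\infty$, one minimum cut therefore attains the optimal exponent at all vertices simultaneously. It attains the optimal constant at all vertices whose degree is not exponentially large in $D$. On regular graphs, for example, its expected number of errors is within a factor $1+Ce^{-D/4}$ of the best possible.

The host graph may be a union of many disjoint cliques. The undirected model allows no such theorem there, because the labels of each clique can be exchanged without changing the law of the data. The spectral relaxation is also obstructed: for $p=q$ its matrix is block diagonal, so a simple leading eigenvalue has an eigenvector supported on one clique.

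## 5 Self-adaptive algorithm

Suppose that $p=q$ and the parameters are unknown. The dependence of the likelihood on $p$ factors out. Let $\mathrm{TF}(S)$ be the number of arcs on $\partial S$. For $\eta\in(0,1/2)$, equation (1) says that an MLE maximizes

$$
\lambda_S(t)=\mathrm{NF}(S)-t\,\mathrm{TF}(S),\qquad t=g_1/w_i\in(0,1).
$$

We solve this problem for all $t$, in place of alternating between labels and parameters as in [1].

**Algorithm 1 (Likelihood estimation by minimum cuts).**

1. Find maximizers of $\lambda_S(0)$ and $\lambda_S(1)$ by minimum cuts. Record them, and apply Step 2 to them.
2. Given two sets, stop if their lines coincide. Otherwise, compute a maximizer at the point $t$ where the lines cross. If it is strictly better there, record it and recurse on it with each of the two sets.
3. For each recorded set, with $f$ outgoing and $b$ incoming arcs, put $\hat\eta=\min\{1/2,\ b/(f+b)\}$, or $\hat\eta=1/2$ if $f+b=0$. Return the set and parameter that maximize $(2-2\hat\eta)^f(2\hat\eta)^b$, where $0^0=1$.

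**Theorem 4 (Unknown parameters).** *Let $p=q$, and let the host graph be arbitrary.*

*(a) On every input, Algorithm 1 uses $O(|\mathcal E|+1)$ minimum cuts and returns a global maximizer of the likelihood over all labellings and all $\eta\in[0,1/2]$.*

*(b) If $0<\eta_0\le\eta<1/2$, then for every labelling with $d^\times\ge1$ and every vertex $v$, its output satisfies*

$$
\mathbb P(\hat\sigma_v\ne\sigma_v)\le2\exp\left\{-\left(1-\frac{C(\eta_0)}{\sqrt{Id^\times}}\right)Id_v\right\}.
$$

The proof is in Appendix C.

## 6 Discussion

The inequality $P_+P_-\le P_0^2$ plays two roles. It decides whether the DSBM likelihood can be maximized efficiently, unless $\mathrm P=\mathrm{NP}$. It also confines the error analysis to sets within one community, which is why the geometry of the host graph drops out.

The results have several limits. The hardness is worst-case, and says nothing about typical instances outside (W). There one can condition on the undirected edges and apply Theorem 2 with $p=q=1$, but this discards the density information. The adaptive guarantee covers only $p=q$, and it controls the exponent rather than the leading constant. We treat two communities, have not optimized the constant 4000, and report no experiments.

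## Appendix A. Proof of the dichotomy

### A.1 Proof of Theorem 1(a)

Add terminals $s,t$. Join $s$ to $u$ with capacity $w_ib_u$ if $b_u>0$, and join $u$ to $t$ with capacity $w_i|b_u|$ if $b_u<0$. Give each pair $e$ capacity $g_e$, which is nonnegative by (W). By (1), the cut with source side $S\cup\{s\}$ has capacity

$$
w_i\sum_u\max(b_u,0)-2F(S).
$$

Minimum cuts are therefore exactly the MLEs. If $p=q$, then $g_0=0$, and pairs without arcs can be omitted.

Each $e^{F(S)}$ is a ratio of integers with $O(N^2)$ bits. Distinct values of $F$ thus differ by at least $2^{-O(N^2)}$, so it suffices to compute the capacities to $O(N^2)$ bits. ∎

### A.2 Proof of Theorem 1(b)

If $g_0<0$, then $p>q$ and so $g_1>0$. If $g_1<0$, then $p<q$ and so $g_0>0$. Hence, outside (W), one of these two numbers is positive and the other equals some $-\gamma<0$. Choose $\tau\in(0,1)$ with $\tau g_1+(1-\tau)g_0=0$. A pair with arc indicator $a\in\{0,1\}$ then has

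$$
g_e=(g_1-g_0)(a-\tau). \tag{4}
$$

We reduce from the NP-hard problem of finding the maximum cut size of a simple graph $G_0$ on $[n]$ [20].

**A neutral pattern.** Take a prime $\ell\in[C_0n^4,2C_0n^4]$, where $C_0$ is a large constant depending on the parameters. Take $T\subseteq\mathbb F_\ell$ with $\big||T|-\tau\ell\big|\le1$. For $x,y\in\mathbb F_\ell^2$, define the symmetric matrix

$$
B_{xy}=\mathbf 1\{x_2+y_2-x_1y_1\in T\},
$$

and put $M_{xy}=B_{xy}-|T|/\ell$. If $x_1\ne x_1'$, then

$$
y\mapsto(x_2+y_2-x_1y_1,\ x_2'+y_2-x_1'y_1)
$$

is a bijection of $\mathbb F_\ell^2$, so rows $x$ and $x'$ of $M$ are orthogonal. Thus $MM^T$ is block diagonal, with $\ell\times\ell$ blocks whose entries are at most $\ell^2$ in absolute value. It follows that $\|M\|\le\ell^{3/2}$ and $\|B-\tau\mathbf 1\mathbf 1^T\|\le\ell^{3/2}+\ell$. Consequently,

$$
\Big|\sum_{x\in X,\,y\in Y}(B_{xy}-\tau)\Big|\le2\ell^{7/2}\qquad\text{for all }X,Y\subseteq\mathbb F_\ell^2. \tag{5}
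$$

**The instance.** Define an undirected graph on $[n]\times\mathbb F_\ell^2\times\{0,1\}$. Vertices that differ only in the last coordinate are *twins*, and are nonadjacent. For any other two vertices $(i,x,\cdot)$ and $(j,y,\cdot)$:

- if $ij$ is an edge of $G_0$, they are adjacent exactly when $g_1<0$, so that $g_e=-\gamma$;
- otherwise, including when $i=j$, they are adjacent exactly when $B_{xy}=1$.

Every neighbourhood is a union of twin pairs, so all degrees are even. Orient each component along an Euler tour. Then $b_u=0$ for every $u$, and $\mathrm{NF}$ vanishes identically.

**Its likelihood.** Given $S$, let $z_i$ be the fraction of the $2\ell^2$ vertices with first coordinate $i$ that lie in $S$. Put

$$
\phi(z)=\sum_{ij\in E(G_0)}\big(z_i(1-z_j)+z_j(1-z_i)\big).
$$

Pairs of the first kind contribute $4\gamma\ell^4\phi(z)$ to $2F(S)$. For the other pairs, apply (4) and (5) to each of the at most $4n^2$ choices of first and last coordinates. Then correct for the $n\ell^2$ twin pairs, each by at most $|g_1-g_0|$. For large $C_0$, this gives

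$$
\left|\frac{F(S)}{2\gamma\ell^4}-\phi(z)\right|\le\frac{9|g_1-g_0|\,n^2}{4\gamma\sqrt\ell}\le\frac13 .
$$

The function $\phi$ is multilinear, so its maximum on $[0,1]^n$ is the maximum cut size $\mu$ of $G_0$. This maximum is attained at a point of $\{0,1\}^n$, which arises from some $S$. Any MLE therefore has $\mu-2/3\le\phi(z)\le\mu$, and we recover $\mu=\lceil\phi(z)\rceil$. The construction takes polynomial time. ∎

## Appendix B. Proofs in the error analysis

Reversing all arcs and exchanging the communities preserves the model. We may therefore assume that the vertex $v$ under study lies in $\mathcal C_1$. We also assume $\rho<1$, since otherwise there is nothing to prove.

In percolation with parameters $\mathbf r=(r_e)$, each pair $e$ is open independently with probability $r_e$. Let $R_{\mathbf r}(W)$ be the probability that the open pairs inside $W$ connect $W$. It equals $1$ for a singleton, and is multilinear and nondecreasing in $\mathbf r$. We write $R_r$ when all parameters equal $r$. Summing over the possible clusters of a vertex $u$ in $\Gamma[U]$ gives

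$$
\sum_{X:\ u\in X\subseteq U}R_{\mathbf r}(X)\prod_{e\in\Gamma(X,U\setminus X)}(1-r_e)=1. \tag{6}
$$

### B.1 The cluster inequality

**Lemma 1.** *Let $2F(T)=\sum_{u\in T}h_u-\sum_{e\in\partial T}g_e$, with arbitrary $h_u\in\mathbb R$ and $g_e\ge0$. Put $r_e=1-e^{-g_e/2}$. If $\hat S$ maximizes $F$, and $S$ is any set with $v\in S\setminus\hat S$, then*

$$
1\le\sum_{W:\ v\in W\subseteq S}R_{\mathbf r}(W)\sqrt{\Lambda(W)},\qquad\text{where }\Lambda(W)=e^{F(S\setminus W)-F(S)}. \tag{7}
$$

*Proof.* Write $g(X,Y)=\sum_{e\in\Gamma(X,Y)}g_e$. For disjoint $T,W$,

$$
F(T\cup W)-F(T)=F(W)+g(W,T).
$$

Let $U=S\setminus\hat S$ and $W\subseteq U$. Optimality of $\hat S$ gives $F(W)+g(W,\hat S)\le0$. Since $S\setminus W\subseteq\hat S\cup(U\setminus W)$ and all $g_e\ge0$,

$$
F(S)-F(S\setminus W)=F(W)+g(W,S\setminus W)\le g(W,U\setminus W).
$$

Equivalently, $\prod_{e\in\Gamma(W,U\setminus W)}(1-r_e)\le\sqrt{\Lambda(W)}$. Insert this into (6) with $u=v$, and extend the sum from subsets of $U$ to subsets of $S$. ∎

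**Lemma 2.** *Take $F$ from (1) and $S=\mathcal C_1$. Then $\mathbb E\,r_e\le4(1-\rho)$ for every pair $e$ inside $\mathcal C_1$. Moreover, for nonempty $W\subseteq\mathcal C_1$,*

$$
\mathbb E\Big[R_{\mathbf r}(W)\sqrt{\Lambda(W)}\Big]\le R_r(W)\,\rho^{|\partial W|},\qquad r=\min\{1,4(1-\rho)\}.
$$

*Proof.* A pair with outcome $y$ has $e^{-g_e/2}=\sqrt{P_+(y)P_-(y)}/P_0(y)$. Under $P_0$, therefore,

$$
\mathbb E\,r_e=1-\sum_y\sqrt{P_+(y)P_-(y)}=\tfrac12\big\|\sqrt{P_+}-\sqrt{P_-}\big\|_2^2\le4(1-\rho).
$$

The last step uses the triangle inequality and $\|\sqrt{P_\pm}-\sqrt{P_0}\|_2^2=2(1-\rho)$.

Moving $W$ to $\mathcal C_2$ changes the law of a pair only if it lies in $\partial W$, and then the change is between $P_0$ and $P_\pm$. Hence $\Lambda(W)$ depends only on these pairs, and $\mathbb E\sqrt{\Lambda(W)}=\rho^{|\partial W|}$. The factor $R_{\mathbf r}(W)$ depends only on pairs inside $W$, so it is independent of $\Lambda(W)$. By multilinearity and monotonicity, its mean is at most $R_r(W)$. ∎

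### B.2 Bounding cluster sums

For $\varrho\in(0,1)$, $K\ge2$, $z\in(0,1]$ and $S\ni v$, put $r=\min\{1,K(1-\varrho)\}$ and

$$
Z(\varrho,K,z,S)=\sum_{W:\ v\in W\subseteq S}z^{|W|-1}R_r(W)\,\varrho^{|\partial W|}.
$$

Let $\partial'$ denote the boundary in $\Gamma-v$.

**Lemma 3.** *We have $Z(\varrho,K,z,S)\le\varrho^{(1-K\Phi)d_v}$, where*

$$
\Phi=\max_{u\in S\setminus\{v\}}\ \sum_{X:\ u\in X\subseteq S\setminus\{v\}}(z/\varrho)^{|X|}R_r(X)\,\varrho^{|\partial'X|},
$$

*and $\Phi=0$ if $S=\{v\}$.*

*Proof.* Let $n(X)$ be the number of neighbours of $v$ in $X$. The set $W$ is connected exactly when every open cluster of $W\setminus\{v\}$ has an open pair to $v$. Thus

$$
R_r(W)=\sum_{\{X_j\}}(1-r)^m\prod_jR_r(X_j)\big(1-(1-r)^{n(X_j)}\big).
$$

The sum is over partitions of $W\setminus\{v\}$, and $m$ counts the pairs between different parts. For each such partition,

$$
|\partial W|=d_v-2m+\sum_j\big(|\partial'X_j|-n(X_j)\big).
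$$

Since $K\ge2$, we have $1-r\le\varrho^2$, so $(1-r)^m\varrho^{-2m}\le1$. Also $1-(1-r)^n\le rn$ and $n(X)\le|X|$. The partition therefore contributes at most $\varrho^{d_v}\prod_j\psi(X_j)$ to $Z$, where

$$
\psi(X)=r\,n(X)\,(z/\varrho)^{|X|}R_r(X)\,\varrho^{|\partial'X|}.
$$

Dropping the requirement that the parts be disjoint gives

$$
Z\le\varrho^{d_v}\prod_X(1+\psi(X))\le\varrho^{d_v}\exp\Big(\sum_X\psi(X)\Big),
$$

where $X$ runs over nonempty subsets of $S\setminus\{v\}$. Writing $n(X)$ as a sum over the neighbours of $v$ shows that $\sum_X\psi(X)\le rd_v\Phi$. Finally, $r\le K\log(1/\varrho)$. ∎

**Lemma 4.** *Let $0<s\le r\le1$, and let $k(X)$ be the expected number of clusters of $\Gamma[X]$ under percolation with parameter $s/2$. Then*

$$
\text{(a)}\ \ R_r(X)\le(r/s)^{|X|-1}R_s(X),\qquad\text{(b)}\ \ R_r(X)\le(2r/s)^{k(X)}R_s(X).
$$

*Proof.* Assume $R_r(X)>0$, and let $\omega$ be percolation on $\Gamma[X]$ with parameter $r$.

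For (a), keep each open pair with probability $s/r$. If $\omega$ is connected, a given spanning tree survives with probability $(s/r)^{|X|-1}$.

For (b), put $x=s/(2r)$. Form $\omega'$ and $\omega''$ independently from $\omega$, each by keeping open pairs with probability $x$. Their union is a percolation with parameter at most $s$. Let $\kappa$ be the number of clusters of $\omega'$, so that $\mathbb E\kappa=k(X)$. If $\omega$ is connected, some $\kappa-1$ of its pairs join these clusters, and they all lie in $\omega''$ with probability $x^{\kappa-1}$. By Jensen's inequality,

$$
R_s(X)\ge R_r(X)\,x^{\mathbb E[\kappa\mid\omega\text{ connected}]}.
$$

Harris's inequality [21] states that an increasing and a decreasing function of independent bits have nonpositive covariance. Connectivity is increasing in $\omega$, and $\mathbb E[\kappa\mid\omega]$ is decreasing. The exponent is therefore at most $k(X)$. ∎

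### B.3 Proof of Theorem 2

We show that, for all $\varrho\in(0,1)$ and $K\ge2$,

$$
\min\{1,\ Z(\varrho,K,1,\mathcal C_1)\}\le\varrho^{(1-K\varrho^{d^\times-1})d_v}. \tag{8}
$$

This is trivial if $K\varrho^{d^\times-1}>1$, so assume otherwise. Put $U=\mathcal C_1\setminus\{v\}$. Every $X\subseteq U$ satisfies

$$
|\partial'X|\ge d^\times|X|+|\Gamma(X,U\setminus X)|.
$$

By Lemma 4(a) with $s=1-\varrho$, the term of $\Phi$ indexed by $X$ is at most

$$
\varrho^{d^\times-1}\big(K\varrho^{d^\times-1}\big)^{|X|-1}\,R_{1-\varrho}(X)\,\varrho^{|\Gamma(X,U\setminus X)|}.
$$

Now (6) gives $\Phi\le\varrho^{d^\times-1}$, and Lemma 3 gives (8).

By Lemmas 1 and 2, $\mathbb P(\hat\sigma_v\ne\sigma_v)\le Z(\rho,4,1,\mathcal C_1)$. The theorem follows from (8). ∎

### B.4 Proof of Theorem 3

**Upper bound.** Given $v\in\mathcal C_1$, a set $W\ni v$ lies in $\mathcal C_1$ with probability $2^{1-|W|}$. Lemmas 1 and 2 give

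$$
\mathbb P(\hat\sigma_v\ne\sigma_v)\le Z:=Z(\rho,4,\tfrac12,\mathcal V).
$$

We claim that $\Phi\le e^{-3D/4}$. For nonempty $X\subseteq\mathcal V\setminus\{v\}$, put

$$
H(X)=\tfrac{\log2}{2}\,|X|+I\,|\partial'X|.
$$

Since $\rho\ge2^{-1/2}$, the term of $\Phi$ indexed by $X$ is at most $R_r(X)e^{-H(X)}$. All degrees in $\Gamma-v$ are at least $d':=d_{\min}-1$. Considering one vertex of $X$ and its neighbours gives $|X|+|\partial'X|\ge d_{\min}$. As $I\le(\log2)/2$, it follows that $H(X)\ge D$.

Choose $s=1-\rho^{1/8}$. Then $(1-\rho)/8\le s\le r$, and $1-\rho\ge0.8I$. Hence $2r/s\le64$ and $s/2\ge I/20$.

To bound $k(X)$, write the number of clusters as $\sum_{u\in X}1/|\text{cluster of }u|$. A vertex with $j$ host neighbours in $X$ contributes, in expectation, at most

$$
\mathbb E\,\frac1{1+\mathrm{Bin}(j,s/2)}\le\min\Big\{1,\ \frac{2}{s(j+1)}\Big\}.
$$

At most $2|\partial'X|/d'$ vertices of $X$ have $j<d'/2$. Since $Id'\ge3999$,

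$$
k(X)\le\frac{40|X|+2I|\partial'X|}{Id'}\le\frac{116\,H(X)}{3999}\le\frac{H(X)}{8\log64}.
$$

Lemma 4(b) gives $R_r(X)\le e^{H(X)/8}R_s(X)$. Also $(1-s)^{|\partial'X|}\ge e^{-H(X)/8}$. Therefore

$$
R_r(X)e^{-H(X)}\le e^{-3D/4}\,R_s(X)(1-s)^{|\partial'X|},
$$

and (6) proves the claim. Lemma 3 now yields

$$
Z\le\rho^{d_v}\exp\big(4Id_ve^{-3D/4}\big), \tag{9}
$$

which is the upper bound in (2).

**The oracle error.** The relevant data for the oracle are the label of each neighbour of $v$ and the outcome on the corresponding pair. Given $\sigma_v=a$, these are $d_v$ independent samples from $M_a$, where

$$
M_1(1,y)=M_2(2,y)=\tfrac12P_0(y),\qquad M_1(2,y)=\tfrac12P_+(y),\qquad M_2(1,y)=\tfrac12P_-(y).
$$

Let $Q=\sqrt{M_1M_2}/\rho$, which is a probability measure, and let $\xi=\log(M_1/M_2)$. The Bayes error from $n$ samples is

$$
\pi(n)=\tfrac12\sum\min\big(M_1^{\otimes n},M_2^{\otimes n}\big)=\tfrac12\rho^n\,\mathbb E_Q\,e^{-|\xi_1+\dots+\xi_n|/2}.
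$$

Switching the neighbour's label and reversing the outcome exchanges $M_1$ and $M_2$, so $\xi$ is symmetric under $Q$. The inequality $|t|\le|\sinh t|$ gives $\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2$. Hence $\mathbb E_Q\xi^2\le8(1-\rho)/\rho\le12I$.

For even $n$, the sum $\xi_1+\dots+\xi_n$ has the law of $Y-Y'$, where $Y,Y'$ are independent and identically distributed, with mean zero and variance at most $6In$. With probability at least $3/4$, we have $|Y|\le2\sqrt{6In}$. Partition this range into at most $1+4\sqrt{6In}$ intervals of length at most one. By Cauchy–Schwarz,

$$
\mathbb P(|Y-Y'|\le1)\ge\frac{9}{16\,(1+4\sqrt{6In})}.
$$

For odd $n$, use $\pi(n)\ge\pi(n+1)$ and $\rho\ge2^{-1/2}$. Since $Id_v\ge1$, this proves the lower bound in (2).

**The leading constant.** Let $\Lambda_v$ be the likelihood ratio for changing the true label of $v$ alone. We claim that

$$
\mathbb P(\hat\sigma_v\ne\sigma_v)-\pi_v=\mathbb E\big[\mathbf 1\{\hat\sigma_v\ne\sigma_v\}\,(1-\Lambda_v)_+\big]. \tag{10}
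$$

Condition on the data and all other labels, and let $a\ge b$ be the two posterior probabilities for $\sigma_v$. If $\hat\sigma_v$ is the less likely label, the conditional excess error is $a-b$, and the conditional expectation on the right is $a(1-b/a)$. Otherwise both vanish. This proves (10).

On the event $\hat\sigma_v\ne\sigma_v$, inequality (7) bounds $1-\sqrt{\Lambda_v}$ by the sum of its terms with $|W|\ge2$. By Lemma 2, that sum has mean at most $Z-\rho^{d_v}$. Since $(1-\Lambda_v)_+\le2(1-\sqrt{\Lambda_v})_+$, equations (9) and (10) give

$$
\mathbb P(\hat\sigma_v\ne\sigma_v)-\pi_v\le2\rho^{d_v}\Big(\exp\big(4Id_ve^{-3D/4}\big)-1\Big).
$$

If $Id_v\le e^{D/3}$, the right side is at most $16\rho^{d_v}Id_ve^{-3D/4}$. By the lower bound on $\pi_v$, this is at most

$$
C(Id_v)^{3/2}e^{-3D/4}\,\pi_v\le Ce^{-D/4}\,\pi_v,
$$

which proves (3). ∎

### B.5 Large degrees do not suffice for fixed labels

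The following example is a form of the Imry–Ma fluctuation argument [22]. Take $p=q=1$ and $\eta<1/2$. Join each of $d$ *hubs* in $\mathcal C_1$ to the same $n$ further vertices of $\mathcal C_1$ and $n'$ vertices of $\mathcal C_2$. There are no other pairs. Fix $d$ and $n'$, and let $n\to\infty$.

Let $F_a$ be the maximum of $F$ when all hubs are given label $a$. Then $F_2-F_1$ is a sum of independent bounded terms, one for each non-hub. For a non-hub in $\mathcal C_1$, reversing its arcs negates its term, so the term is symmetric. It is positive when all the arcs point to the hubs.

By the central limit theorem, $\mathbb P(F_2>F_1)\to1/2$. On this event the MLE misclassifies a hub. Some hub therefore has error probability at least $1/(2d)-o(1)$, although $d_{\min}=d$ and the hub's degree tends to infinity.

## Appendix C. Proofs for the self-adaptive algorithm

### C.1 Proof of Theorem 4(a)

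The function $\Psi(t)=\max_S\lambda_S(t)$ is convex, and the network of Appendix A.1 evaluates it at any $t\ge0$. Suppose two lines are optimal at $t_1<t_2$, respectively. If they coincide, or are optimal at their crossing point, then convexity shows that $\Psi$ is their maximum on $[t_1,t_2]$. Otherwise, the new line has slope strictly between theirs.

All slopes are integers in $[-|\mathcal E|,0]$. The recursion therefore ends after $O(|\mathcal E|+1)$ cuts, and the recorded sets include a maximizer for every $t\in[0,1]$.

The recorded sets thus include an MLE for each $\eta\in(0,1/2)$. By continuity of the likelihood, this also holds at $\eta=0$ and $\eta=1/2$. For a fixed set, the likelihood equals $(2-2\eta)^f(2\eta)^b$ times a factor independent of the set and of $\eta$. Step 3 maximizes this exactly. ∎

### C.2 Proof of Theorem 4(b)

All implied constants depend only on $\eta_0$. Put $\varepsilon=1-2\eta$ and $\hat\varepsilon=1-2\hat\eta$. Then

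$$
I\asymp1-\rho\asymp p\varepsilon^2\asymp pg_1.
$$

Set $\delta=\sqrt{96/(p\varepsilon^2d^\times)}$, so that $\delta\asymp(Id^\times)^{-1/2}$. We may assume that $\delta$ is smaller than a suitable constant, since otherwise the claim is trivial for large $C(\eta_0)$.

**The estimated parameter.** Fix any labelling and any $\varepsilon'\in[0,1]$ with $|\varepsilon'-\varepsilon|\ge\delta\varepsilon$. At least $Nd^\times/2$ pairs cross the true partition. An arc on such a pair points forward with probability $(1+\varepsilon)/2$ under the truth. Under the alternative, this probability is $1/2$ or $(1\pm\varepsilon')/2$, so it differs by at least $\delta\varepsilon/2$.

Two laws at total variation distance $x$ have Hellinger affinity at most $\sqrt{1-x^2}\le1-x^2/2$. Each crossing pair thus has affinity at most $1-p\delta^2\varepsilon^2/8$. By Markov's inequality for the square root of the likelihood ratio, the alternative is at least as likely as the truth with probability at most

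$$
\exp(-p\delta^2\varepsilon^2Nd^\times/16)=e^{-6N}.
$$

There are $2^N$ labellings and at most $N^4$ possible values of $\hat\eta$. By part (a) and a union bound,

$$
\mathbb P\big(|\hat\varepsilon-\varepsilon|\ge\delta\varepsilon\big)\le e^{-N}\le e^{-Id_v}. \tag{11}
$$

**A uniform cluster inequality.** Suppose now that $|\hat\varepsilon-\varepsilon|<\delta\varepsilon$. Write $t(\varepsilon)=g_1/w_i$. The function $t(\varepsilon)/\varepsilon$ extends to a smooth positive function on $[0,1)$. Hence $|t(\hat\varepsilon)/t(\varepsilon)-1|\le\delta'$ for a deterministic $\delta'=O(\delta)$ with $\delta'\le1$.

The output maximizes

$$
\hat F(S)=\frac{w_i}{2}\big(\mathrm{NF}(S)-t(\hat\varepsilon)\mathrm{TF}(S)\big).
$$

This has the form required by Lemma 1, with pair weights between $(1-\delta')g_e$ and $(1+\delta')g_e$. Put $\bar r_e=1-e^{-g_e}$. If $v\in\mathcal C_1$ is misclassified, Lemma 1 and monotonicity of $R$ give

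$$
1\le\sum_{W:\ v\in W\subseteq\mathcal C_1}R_{\bar{\mathbf r}}(W)\,\sqrt{\Lambda(W)}\;e^{\delta'g_1\mathrm{TF}(W)/4}, \tag{12}
$$

where $\Lambda$ is computed with the true parameters. The right side no longer involves $\hat\varepsilon$.

Take expectations as in Lemma 2. Each pair in $\partial W$ contributes the factor

$$
\varrho=1-p+p\beta e^{\delta'g_1/4}=\rho+O(\delta I).
$$

For small $\delta$, we have $1-\varrho\ge(1-\rho)/2$. Each pair inside $W$ then satisfies

$$
\mathbb E\,\bar r_e\le2\,\mathbb E\,r_e\le8(1-\rho)\le16(1-\varrho).
$$

The right side of (12) thus has mean at most $Z(\varrho,16,1,\mathcal C_1)$. Moreover, $\log(1/\varrho)=(1-O(\delta))I$, and $\varrho^{d^\times-1}\le\sqrt2\,e^{-Id^\times/2}=O(\delta)$. By (8), the probability that $v$ is misclassified and $|\hat\varepsilon-\varepsilon|<\delta\varepsilon$ is at most $\exp\{-(1-O(\delta))Id_v\}$. Adding (11) completes the proof. ∎
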